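\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}

\begin{document}
\title{\bf\Large The spatial extremal index by sorting and slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Ferreira, Pereira and Martins expressed the extremal index of a
non-stationary random field with common margins, observed on irregular subsets
of the plane, as one minus a limiting average of tail dependence coefficients.
The result requires coordinatewise mixing and a local dependence condition,
formulated with one-sided neighborhoods of short range. We give a short,
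self-contained proof. Mixing is used only through an inequality for one straight
cut of a rectangle. Sorting the sites twice then gives a partition into blocks
of almost equal size, over which the distribution of the maximum asymptotically
factorizes. The formula follows from an upper bound on blocks and a lower bound
on vertical strips, without an asymptotic expansion for any individual block.
For max-stable fields under the same conditions, a uniform convergence
hypothesis of the original paper turns out to be unnecessary.

{\bf Key Words:} Random field, spatial extremal index, tail dependence,
coordinatewise mixing
\end{quote}

\section{Introduction}

A single storm or heat wave is usually recorded at several stations. The number
of sites at which a high level is exceeded therefore overstates the number of
extreme events in a region, and the extremal index is the factor that corrects
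for this.

For stationary sequences the index was studied by Leadbetter (\cite{L83}), and
O'Brien (\cite{OB}) identified it as the probability that an exceedance is the
last of its cluster. Leadbetter and Rootz\'en (\cite{LR}) handled random fields
by imposing mixing in one coordinate at a time, and Pereira and Ferreira
(\cite{PF}) computed the index on a regular grid under local conditions.

Ferreira, Pereira and Martins (\cite{FPM}) dispensed with both stationarity and
the grid. In their setting, $\{A_n\}_{n\ge1}$ is an increasing sequence of
finite subsets of $\mathbb R^2$ with $f(n)=\sharp A_n\to\infty$, and the
variables $Z(x)$, $x\in S=\bigcup_nA_n$, have a common distribution function
$F=1-\overline F$. We write $\mathbf Z_A=\{Z(x):x\in A_n\}_{n\ge1}$ and
$M(C)=\bigvee_{x\in C}Z(x)$, with $M(\emptyset)=-\infty$.

\begin{definition}\label{def:index}
A number $\theta_A$ is the \emph{spatial extremal index} of $\mathbf Z_A$ if
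$P(M(A_n)\le u_n(\tau))\to e^{-\theta_A\tau}$ whenever $\tau>0$ and
\begin{equation}\label{level}
f(n)\overline F(u_n(\tau))\longrightarrow\tau .
\end{equation}
\end{definition}

The main result of \cite{FPM} is its Proposition 3.1. Under a long range
condition $D$ and a local condition $D''$, the latter relative to one-sided
neighborhoods $V(x)$ of short range, it states that
\begin{equation}\label{formula}
\theta_A=1-\lim_{n\to\infty}\frac1{f(n)}\sum_{x\in A_n}
P\big(M(V(x))>u_n(\tau)\mid Z(x)>u_n(\tau)\big).
\end{equation}
The index exists exactly when the limit exists and is common to all $\tau$. The
proof in \cite{FPM} builds blocks greedily and estimates their sizes and the
uncovered remainder. It then discards thin blocks, trims and restores the
others, and expands the exceedance probability of every block.

We prove \eqref{formula}, together with the block factorization on which it
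rests, by a shorter route. There are three simplifications.
\begin{enumerate}
\item We estimate the cost of a single cut and add the costs. The estimate holds
for pieces of any width, so thin blocks are not a separate case.
\item The blocks come from sorting the sites twice. They cover $A_n$ and their
sizes differ by at most one, so no size or remainder estimate is needed.
\item The blocks serve only for an upper bound on $P(M(A_n)\le u_n)$, in which
their boundaries play no role. The matching lower bound needs no local
dependence condition and is one-dimensional: it uses only vertical strips.
\end{enumerate}

The ingredients have earlier sources. Deleting a corridor in order to apply
mixing is classical (\cite{L83}, \cite{LR}), and Auld and Papastathopoulos
(\cite{AP}, Lemma 2.1) give a bound for sequences that resembles our
Lemma~\ref{lem:cut}. The double sorting is the Sort-Tile-Recursive rule of
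Leutenegger, Edgington and Lopez (\cite{STR}), devised for spatial databases.
Using the last exceedance, and proving opposite bounds at two scales, is the
method of O'Brien (\cite{OB}). Soja-Kukie{\l}a (\cite{SK}, Theorem 3.1) carried
it over to totally ordered lattices, and her proof is the closest to that of our
Proposition~\ref{prop:main}. It treats stationary fields on boxes, uses boxes at
both scales and takes their factorization as a hypothesis. R{\o}nn-Nielsen and
Stehr (\cite{RS}) extended it to stationary fields on the lattice points of
unions of convex bodies, while \cite{AP} treats non-stationary sequences. None
of these results contains \eqref{formula} in the present setting, and none is
needed in our proofs.

Section 2 gives the factorization and Section 3 the formula. In each we specify
how the hypotheses of \cite{FPM} are read, with examples showing why. Section 4
concerns max-stable fields and Section 5 concludes. The appendices contain the
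proofs. All references to \cite{FPM} are to its arXiv version.

\section{Asymptotic independence of block maxima}

Given levels $\{u_n\}_{n\ge1}$, put
\[
p_n=\overline F(u_n),\qquad Q_n(C)=P(M(C)\le u_n).
\]
Let $\pi_1,\pi_2$ be the coordinate projections and $f_i(n)=\sharp\pi_i(A_n)$.
A \emph{rectangle} is a set $A_n\cap(I\times J)$, where $I$ and $J$ are
intervals. Rectangles $C$ and $C'$ are \emph{$l$-separated} if, for $i=1$ or for
$i=2$, at least $l$ values of $\pi_i(A_n)$ lie strictly above $\pi_i(C)$ and
strictly below $\pi_i(C')$.

\begin{definition}\label{def:D}
Let $k_n,l_n\to\infty$ be positive integers, and let $\alpha_n$ be the supremum
of $|Q_n(C\cup C')-Q_n(C)Q_n(C')|$ over $l_n$-separated rectangles. Condition
$D(u_n,k_n,l_n)$ holds if
\begin{equation}\label{rates}
k_n^2\alpha_n\to0\qquad\text{and}\qquad
k_nl_n\frac{f_i(n)}{f(n)}\to0,\quad i=1,2 .
\end{equation}
\end{definition}

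The following lemma is our only use of the coefficient $\alpha_n$.

\begin{lem}\label{lem:cut}
Let $i\in\{1,2\}$ and let $R$ be a rectangle with at most $w$ sites on each line
$\{\pi_i=c\}$. Take $c_1\le\dots\le c_{m-1}$ in $\pi_i(A_n)$, put $c_0=-\infty$
and $c_m=+\infty$, and define the \emph{slices}
$R_j=\{x\in R:c_{j-1}<\pi_i(x)<c_j\}$. Then
\[
\Big|Q_n(R)-\prod_{j=1}^mQ_n(R_j)\Big|\le(m-1)(\alpha_n+l_nwp_n).
\]
\end{lem}

To \emph{sort a set $T$ into $m$ runs along $\pi_i$}, where $m\le\sharp T$, list
its sites in nondecreasing order of $\pi_i$, breaking ties arbitrarily. Then
divide the list into $m$ consecutive runs whose lengths differ by at most one.
For $j<m$, the \emph{cut value} $c_j$ is the $i$th coordinate of the last site
of the $j$th run. By construction,
\begin{equation}\label{inside}
\{x\in T:c_{j-1}<\pi_i(x)<c_j\}\ \text{ is contained in the $j$th run.}
\end{equation}

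Sort $A_n$ into $k_n$ runs $T_s$ along $\pi_1$, and sort each $T_s$ into $k_n$
runs $B_n^{(s,t)}$ along $\pi_2$. For these blocks we obtain Proposition 2.1 of
\cite{FPM} with an explicit error.

\begin{prop}\label{prop:blocks}
Assume that $D(u_n,k_n,l_n)$ holds and that $f(n)p_n$ is bounded. Then
$f(n)/k_n^2\to\infty$. For large $n$ the $k_n^2$ blocks $B_n^{(s,t)}$ partition
$A_n$, each has $\lfloor f(n)/k_n^2\rfloor$ or $\lceil f(n)/k_n^2\rceil$ sites,
and
\[
\Big|Q_n(A_n)-\prod_{s,t}Q_n(B_n^{(s,t)})\Big|
\le k_n^2\alpha_n+k_n(l_n+1)\big(f_1(n)+f_2(n)\big)p_n\longrightarrow0 .
\]
\end{prop}

In \cite{FPM}, the local condition may be imposed on any $k_n^2$ disjoint blocks
that have size asymptotic to $f(n)/k_n^2$ and give such a factorization. The
next definition includes all these families.

\begin{definition}
Families $\mathcal B_n$ of disjoint subsets of $A_n$ are \emph{admissible} if
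they cover all but $o(f(n))$ sites and
$Q_n(A_n)-\prod_{B\in\mathcal B_n}Q_n(B)\to0$.
\end{definition}

\begin{rem}
Separation is required in \cite{FPM} ``for each $i=1,2$''.
Definition~\ref{def:D} reads this as one requirement per direction. That is how
it is used there, since it is applied to blocks in the same row. Mixing only for
sets separated in both directions at once would not suffice. Let the $Y(x)$,
$x\in\mathbb Z^2$, be independent unit Fr\'echet variables, and take
$Z(x)=Y(|x_1|,x_2)$, $A_n=\{-n,\dots,n\}^2$ and $u_n=f(n)/\tau$. Sets separated
in both directions carry independent variables, and $Q_n(A_n)\to e^{-\tau/2}$.
But all runs $T_s$, except at most one, lie on one side of the vertical axis, so
the product over the blocks tends to $e^{-\tau}$.
\end{rem}

\section{Local dependence and the extremal index}

Let $\prec$ be a total order on $A_n$, and let $\mathcal V$ assign a finite set
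$V(x)\subset S$ to each $x\in A_n$. Both may depend on $n$.

\begin{definition}\label{def:V}
The neighborhoods $\mathcal V$ are \emph{one-sided and local} if there is
$r_n=o(f(n))$ such that all but $o(f(n))$ sites $x\in A_n$ satisfy:
\begin{itemize}
\item[(V1)] $V(x)\subset\{y\in A_n:y\succ x\}$;
\item[(V2)] $\{x\}\cup V(x)$ lies in a strip $I\times\mathbb R$, with $I$ an
interval, that contains at most $r_n$ sites of $A_n$.
\end{itemize}
\end{definition}

The proof in \cite{FPM} is given for the families $\mathcal V_{E,N}^{p,q,r}$ and
their versions in the other orientations (Appendix B and Remark 1 there). Such a
neighborhood, taken in $A_n$, follows $x$ in one of the eight lexicographic
orders and extends over a bounded number of consecutive columns. Hence (V1) and
(V2) hold with $r_n=O(f_2(n))$, which is $o(f(n))$ by \eqref{rates}. The
exceptional sites allow neighborhoods to cross the boundary of $A_n$, as they do
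in Examples 3.2 and 4.1 of \cite{FPM}. These properties of $\mathcal V$ are left
implicit in the statement of Proposition 3.1 of \cite{FPM}.
Example~\ref{ex} below shows that they cannot be omitted.

\begin{definition}\label{def:D2}
Condition $D''(u_n,\mathcal B_n,\mathcal V)$ holds if
\[
\delta_n=\sum_{B\in\mathcal B_n}\sum_{x\in B}
P\Big(Z(x)>u_n\ge M(V(x)),\ M(\{y\in B\setminus V(x):y\succ x\})>u_n\Big)
\longrightarrow0 .
\]
\end{definition}

Conditions of this type go back to Leadbetter and Nandagopalan (\cite{LN}). The
one in \cite{FPM} has $k_n^2\sup_B$ in place of $\sum_B$ and omits the
restriction $y\succ x$, so it implies Definition~\ref{def:D2}.

For levels satisfying \eqref{level}, denote the mean tail dependence coefficient
by
\[
\overline\lambda_n(\tau)=\frac1{f(n)}\sum_{x\in A_n}
P\big(M(V(x))>u_n(\tau)\mid Z(x)>u_n(\tau)\big).
\]
We can now state the main result.

\begin{prop}\label{prop:main}
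Let $\mathcal V$ be one-sided and local.
\begin{itemize}
\item[(a)] Assume that $f(n)p_n$ is bounded, that $D(u_n,k_n,l_n)$ holds, and
that $D''(u_n,\mathcal B_n,\mathcal V)$ holds for some admissible
$\mathcal B_n$, for instance the blocks of Proposition~\ref{prop:blocks}. Then
\[
P(M(A_n)\le u_n)-e^{-\mu_n}\to0,\qquad\text{where}\quad
\mu_n=\sum_{x\in A_n}P\big(Z(x)>u_n\ge M(V(x))\big).
\]
\item[(b)] Assume that, for every $\tau>0$, the hypotheses of (a) hold for some
levels $u_n(\tau)$ satisfying \eqref{level}. Then $\theta_A$ exists if and only
if there is a number $\lambda_A$ such that
$\overline\lambda_n(\tau)\to\lambda_A$ for every $\tau>0$. In that case
\[
\theta_A=1-\lambda_A .
\]
\end{itemize}
\end{prop}

The proof of (a) is the following chain, in which the $R_j$ are vertical slices
of $A_n$ and each relation holds up to an additive $o(1)$:
\[
e^{-\mu_n}\ \le\ \prod_jQ_n(R_j)\ =\ Q_n(A_n)\ =\
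\prod_{B\in\mathcal B_n}Q_n(B)\ \le\ e^{-\mu_n}.
\]

\begin{ex}\label{ex}
Let the $Y(x)$ be independent unit Fr\'echet variables and let $\prec$ be the
lexicographic order. In each case below, $D$ holds for slowly growing $k_n,l_n$
and $D''$ holds for every admissible family, yet \eqref{formula} fails.
\begin{enumerate}
\item \emph{Two-sided neighborhoods.} Take $Z(x)=Y(\lceil x_1/2\rceil,x_2)$,
$A_n=\{1,\dots,2n\}^2$ and $V(x)=\{x\pm(1,0)\}\cap A_n$. Every site has a
neighbor with the same value, so $\delta_n=\mu_n=0$ and $\lambda_A=1$. However,
$\theta_A=1/2$.
\item \emph{Neighbors outside $A_n$.} Keep this field, remove from $A_n$ the
sites outside $[1,\sqrt n\,]^2$ that have even abscissa, and take
$V(x)=\{x+(1,0)\}$. Then $\delta_n\le\mu_n\to0$ and $\lambda_A=1$, but
$\theta_A=1$.
\item \emph{Non-local neighborhoods.} Take $Z=Y$, $A_n=\{1,\dots,n\}^2$ and
$V(x)=\{y\in A_n:y\succ x\}$. Then $\delta_n=0$ and $\theta_A=1$, but
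$\mu_n=1-Q_n(A_n)\to1-e^{-\tau}\ne\tau$.
\end{enumerate}
\end{ex}

\section{Application to max-stable fields}

If $Z$ is max-stable with unit Fr\'echet margins, then
$P(M(C)\le u)=e^{-\epsilon_C/u}$ for finite $C$ and $u>0$, where $\epsilon_C$ is
the extremal coefficient (Schlather and Tawn (\cite{ST})) and
$\epsilon_\emptyset=0$. The local extremal index of \cite{FPM} is
$\theta_{\{x\}}=\epsilon_{V(x)\cup\{x\}}-\epsilon_{V(x)}$. Proposition 4.2 there
identifies $\theta_A$ with the limiting mean of these indices, assuming in
addition that the tail dependence coefficients converge uniformly in $x$. This
additional assumption can be dropped.

\begin{prop}\label{prop:maxstable}
Let $Z$ be max-stable with unit Fr\'echet margins, and assume the hypotheses of
Proposition~\ref{prop:main}(b), with $\mathcal V$ one-sided and local. Then
$\theta_A$ exists if and only if $f(n)^{-1}\sum_{x\in A_n}\theta_{\{x\}}$
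converges, and it equals the limit.
\end{prop}

\section{Conclusion}

Under conditions $D$ and $D''$, with one-sided local neighborhoods, the formula
$\theta_A=1-\lambda_A$ follows from an inequality for one cut and two uses of
the last exceedance. Sorting takes care of the irregular geometry of the sites.
The argument also separates the roles of the local hypotheses. Condition $D''$
is needed only for the upper bound on the distribution function of the maximum,
and (V1) and (V2) only for the lower bound.

\section*{Appendix A: Proofs for Section 2}

In the proofs we drop the index $n$. The union bound gives
\begin{equation}\tag{A.1}\label{lip}
0\le Q(C)-Q(C')\le p\,\sharp(C'\setminus C)\qquad\text{for }C\subset C',
\end{equation}
and replacing one factor at a time gives
\begin{equation}\tag{A.2}\label{prod}
\Big|\prod_ja_j-\prod_jb_j\Big|\le\sum_j|a_j-b_j|\qquad
\text{for }a_j,b_j\in[0,1].
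\end{equation}

\subsection*{Proof of Lemma \ref{lem:cut}}

Let $m=2$. Take the first $l$ values of $\pi_i(A)$ from $c_1$ onward, $c_1$
included, or all of them if there are fewer. Delete from $R$ the sites whose
$i$th coordinate is one of these values; there are at most $lw$ of them. What
remains is $R_1\cup C$, where the rectangle $C\subset R_2$ is empty or
$l$-separated from $R_1$. Hence
\[
|Q(R_1\cup C)-Q(R_1)Q(C)|\le\alpha .
\]
By \eqref{lip}, passing to $Q(R)$ and $Q(R_1)Q(R_2)$ lowers each of the two
terms by an amount in $[0,lwp]$. This proves the case $m=2$. For larger $m$, cut
at $c_1$ and apply induction to the rectangle $\{x\in R:\pi_i(x)>c_1\}$. \qed

\subsection*{Proof of Proposition \ref{prop:blocks}}

Since $f\le f_1f_2$, we have $k^2/f\le(kf_1/f)(kf_2/f)\to0$. So both sortings
are possible for large $n$. The block sizes lie between
$\lfloor\lfloor f/k\rfloor/k\rfloor=\lfloor f/k^2\rfloor$ and
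$\lceil\lceil f/k\rceil/k\rceil=\lceil f/k^2\rceil$.

Slice $A$ at the cut values of the first sorting, obtaining rectangles $R_s$.
Slice each $R_s$ at the cut values of the sorting of $T_s$, obtaining rectangles
$R_{s,t}$. By \eqref{inside}, $R_s\subset T_s$ and $R_{s,t}\subset B^{(s,t)}$.
The sets $\pi_1(R_s)$ are disjoint, so their cardinalities $w_s$ satisfy
$\sum_sw_s\le f_1$.

Apply Lemma~\ref{lem:cut} to $A$ with $w=f_2$, and to each $R_s$ with $w=w_s$.
By \eqref{prod},
\[
\Big|Q(A)-\prod_{s,t}Q(R_{s,t})\Big|
\le(k-1)\Big(\alpha+lf_2p+\sum_{s=1}^k(\alpha+lw_sp)\Big)
\le k^2\alpha+kl(f_1+f_2)p .
\]
The sites outside the $R_{s,t}$ lie on the cuts, so there are at most
$kf_2+\sum_skw_s\le k(f_1+f_2)$ of them. By \eqref{lip} and \eqref{prod},
replacing every $R_{s,t}$ by $B^{(s,t)}$ changes the product by at most
$k(f_1+f_2)p$. This gives the stated bound, which tends to zero by \eqref{rates}
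because $p=O(1/f)$. \qed

\section*{Appendix B: Proofs for Section 3}

\subsection*{Proof of Proposition \ref{prop:main}}

(a) Put $E_x=\{Z(x)>u\ge M(V(x))\}$, so that $\mu=\sum_{x\in A}P(E_x)$. The
\emph{last exceedance} in a set is its $\prec$-largest site $x$ with $Z(x)>u$.

\smallskip
\emph{Upper bound.} Let $x\in B\in\mathcal B$. If $E_x$ occurs, then either $x$
is the last exceedance in $B$, or the event indexed by $x$ in
Definition~\ref{def:D2} occurs. Summed over $x\in B$, the probabilities that $x$
is the last exceedance in $B$ give $1-Q(B)$. The $o(f)$ uncovered sites
contribute at most $p$ each to $\mu$. Therefore
\[
\mu\le\sum_{B\in\mathcal B}(1-Q(B))+\delta+o(1).
\]
Admissibility, $\delta\to0$ and the inequality $q\le e^{-(1-q)}$ now give
\[
Q(A)=\prod_{B\in\mathcal B}Q(B)+o(1)\le e^{-\mu}+o(1).
\]

\smallskip
\emph{Lower bound.} Choose integers $m\to\infty$ with $m\le k$ and $mr=o(f)$.
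Sort $A$ into $m$ runs along $\pi_1$, let $R_1,\dots,R_m$ be the slices at the
cut values, and put $h_j=1-Q(R_j)$. By \eqref{inside},
$h_j\le p\lceil f/m\rceil\le2pf/m$, so $\sum_jh_j^2\le4(pf)^2/m\to0$. Apply
Lemma~\ref{lem:cut} with $w=f_2$, and then \eqref{prod} with
$|e^{-h}-(1-h)|\le h^2$. In view of \eqref{rates}, this gives
\begin{equation}\tag{B.1}\label{strips}
Q(A)=\prod_j(1-h_j)+o(1)=\exp\Big(-\sum_jh_j\Big)+o(1).
\end{equation}

Call $x\in R_j$ \emph{bad} if $V(x)\not\subset\{y\in R_j:y\succ x\}$. If a bad
site $x$ satisfies (V1) and (V2), then its interval $I$ contains a cut value.
Its strip then contains the whole stretch of the sorted list from $x$ to the
site defining that value, so $x$ is fewer than $r$ places from that site. Hence
there are at most $2mr+o(f)=o(f)$ bad sites.

If $x$ is the last exceedance in $R_j$, then either $x$ is bad or $E_x$ occurs.
The union bound gives
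\[
\sum_jh_j\le\mu+p\cdot o(f)=\mu+o(1),
\]
and \eqref{strips} yields $Q(A)\ge e^{-\mu}-o(1)$.

\medskip
(b) At the levels $u_n(\tau)$ we have
$\mu_n=f(n)p_n(1-\overline\lambda_n(\tau))
=\tau(1-\overline\lambda_n(\tau))+o(1)$. By (a), for any $\theta$ and each fixed
$\tau>0$,
\[
P(M(A_n)\le u_n(\tau))\to e^{-\theta\tau}
\quad\Longleftrightarrow\quad
\overline\lambda_n(\tau)\to1-\theta .
\]
If $u_n'$ is another sequence satisfying \eqref{level} with the same $\tau$,
then
\[
\big|P(M(A_n)\le u_n')-P(M(A_n)\le u_n(\tau))\big|
\le f(n)\big|\overline F(u_n')-\overline F(u_n(\tau))\big|\to0 .
\]
So one sequence for each $\tau$ suffices in Definition~\ref{def:index}, and (b)
follows. \qed

\section*{Appendix C: Proofs for Section 4}

\subsection*{Proof of Proposition \ref{prop:maxstable}}

Inequality \eqref{lip} holds at every level $u$. Multiplying it by $u$ and
letting $u\to\infty$ gives
$0\le\epsilon_{C'}-\epsilon_C\le\sharp(C'\setminus C)$. Thus
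$0\le\theta_{\{x\}}\le1$ for all $x$, and $\epsilon_{V(x)}\le r$ whenever $x$
satisfies (V1) and (V2).

Now take $u=u_n(\tau)$, so that $u\sim f/\tau$ and $r/u\to0$. The quantity
\[
uP(E_x)=e^{-\epsilon_{V(x)}/u}\,u\big(1-e^{-\theta_{\{x\}}/u}\big)
\]
lies in $[0,1]$ for all $x$. It equals $\theta_{\{x\}}+o(1)$ uniformly over the
sites satisfying (V1) and (V2), and there are only $o(f)$ other sites. Since
$up\to1$,
\[
1-\overline\lambda_n(\tau)=\frac1{fp}\sum_{x\in A}P(E_x)
=\frac1f\sum_{x\in A}\theta_{\{x\}}+o(1).
\]
The last average does not depend on $\tau$, so
Proposition~\ref{prop:main}(b) gives the result. \qed

\end{document}
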